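# Zero Sets of Smooth Łojasiewicz Functions Are Cycles Modulo Two

Claude

*Autonomous unpublished manuscript*

**Abstract** The Łojasiewicz gradient inequality with exponent $1-1/p$ yields a Hölderian error bound. We show that, for a function of class $C^\ell$ with $\ell\ge p$ on an open subset of $\mathbb R^n$, it also forces the zero set to share basic properties of real analytic sets: its Hausdorff dimension is an integer, its local Euler characteristics are odd, and it carries a fundamental class modulo two. This is so although the zero set need not be triangulable. As a consequence, if such a function is defined on $\mathbb R^n$, attains its minimum on a nonempty bounded set, and satisfies the inequality globally with respect to its minimum value, then it has exactly one minimizer. These conclusions were known for analytic functions, and for sets of minimizers when $p=2$. For every integer $p\ge2$, the homological and uniqueness statements fail in the class $C^{p-1,1}$.

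**Keywords** Łojasiewicz inequality · Nonlinear error bounds · Fundamental class · Uniqueness of minimizers

**Mathematics Subject Classification** 26D10 · 58K05 · 57P05 · 90C26

## 1 Introduction

In [1], Azé and Corvellec obtain nonlinear error bounds from lower estimates of the slope of a function in terms of its values. The model estimate is the gradient inequality

$$\|\nabla f(x)\|\ge c\,|f(x)|^{1-1/p}.$$

The change of function $f\mapsto |f|^{1/p}$ turns it into the bound $|f(x)|\ge\sigma\, d(x,Z)^p$, where $Z$ is the zero set of $f$. Łojasiewicz [2] proved that every analytic function satisfies the gradient inequality locally, for some $p$. In optimization, the inequality is commonly assumed in place of analyticity, and it is pointed out in [1, Remark 5.1] that it can then no longer be recovered from the error bound. One may therefore ask what else the gradient inequality says about $Z$, and how much of the geometry of analytic sets it retains.

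For sets of minimizers and $p=2$, the answer is known. If $f$ is of class $C^2$, then $Z$ is locally a submanifold without boundary, by a theorem of Rebjock and Boumal [3]; see also Feehan [4] for analytic functions on Banach spaces. It was deduced in [5,6] that, when the inequality is global and $Z$ is compact, the minimizer is unique. These arguments rest on the Hessian and do not apply to larger values of $p$, for which $Z$ may be singular. For analytic sets, the absence of boundary is expressed by two classical theorems: there is a fundamental class modulo two (Borel and Haefliger [7]), and all local Euler characteristics are odd (Sullivan [8]).

We prove that both theorems follow from the gradient inequality, in finite dimension, as soon as $f$ is of class $C^\ell$ with $\ell\ge p$, or of class $C^{\ell,\alpha}$ with $\ell+\alpha>p$. For every $p>1$, they fail in the class $C^{\ell,\alpha}$ with $\ell+\alpha=p$ and $0<\alpha\le1$. Systems of equations are covered as well. We deduce that the dimension of a compact connected set of minimizers is determined by the homology of the surrounding component of a sublevel set, provided the gradient stays away from zero on the intermediate slices. This extends the uniqueness theorem of [5,6] to every exponent.

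The main difficulty is that $Z$ may fail to be triangulable, even if $f$ is of class $C^\infty$. We therefore compare $Z$, at each of its points separately, with a semialgebraic set built from a Taylor polynomial. We then assemble this pointwise information by means of a topological result (Theorem 4.1), in which Baire's theorem and duality take the place of a triangulation.

Section 2 fixes the assumptions and the homological tools. Section 3 describes the zero set near one of its points, and Sect. 4 constructs the fundamental class. Sets of minimizers are treated in Sect. 5. In Sect. 6, we show that the assumptions are needed and compare our results with earlier ones.

## 2 Basic Notations and Notions

The space $\mathbb R^n$ carries its Euclidean norm. The open and closed balls are $B_r(x)$ and $B_r[x]$, and $S_r$ is the sphere of radius $r$ centered at $0$. Sublevel sets and slices are written $[f<b]$, $[c_1\le f\le c_2]$, and so on. We write $\dim$ for the covering dimension and $\dim_H$ for the Hausdorff dimension. Recall that $\dim\le\dim_H$ [9, Chap. VII].

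Let $\Omega\subset\mathbb R^n$ be open, let $F:\Omega\to\mathbb R^m$ be of class $C^1$, and set

$$f:=\|F\|,\qquad Z:=F^{-1}(0).$$

Given $p\ge1$, we say that the *gradient inequality of order $p$* holds on an open set $O\subset\Omega$ if, for some $c>0$,

$$\|\nabla f(x)\|\ge c\,f(x)^{1-1/p}\quad\text{for every }x\in O\setminus Z. \tag{1}$$

If $m=1$, the left-hand side is $\|\nabla F(x)\|$. We call $F$ *$p$-smooth* if it is of class $C^\ell$ for an integer $\ell\ge p$, or locally of class $C^{\ell,\alpha}$ with $\ell\ge1$, $0<\alpha\le1$ and $\ell+\alpha>p$. The Taylor polynomial $P$ of degree $\ell$ at a point $z$ then satisfies

$$F(x)=P(x)+o(\|x-z\|^p),\qquad DF(x)=DP(x)+o(\|x-z\|^{p-1}). \tag{2}$$

Our main assumption is the following.

**(A)** *Every point of $Z$ has an open neighborhood on which, for some $p\ge1$, the map $F$ is $p$-smooth and (1) holds.*

Near $Z$, inequality (1) remains true if $p$ is increased, so that $p$ can always be taken rational in (A). Analytic maps satisfy (A), by Łojasiewicz's theorem applied to $\|F\|^2$.

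We use standard properties of semialgebraic sets, for which we refer to [10]. All homology and cohomology groups have coefficients in $\mathbb F:=\mathbb Z/2\mathbb Z$. Singular homology is denoted by $H_j$, and

$$H_j(X|K):=H_j(X,X\setminus K).$$

When $H_*(X|x)$ is finite dimensional, its total dimension has the same parity as the *local Euler characteristic* $\sum_j(-1)^j\dim H_j(X|x)$.

Let $X\subset\mathbb R^n$ be locally compact and locally contractible, and let $\omega$ be its dualizing complex. We need the following facts on Borel–Moore homology; see [11, Chap. V] and [12]. Here $U$ is open in $X$, $Y$ is closed in $X$, and $H^*_Y$ denotes cohomology with supports in $Y$.

**(F1)** We have $H_j^{BM}(U)=H^{-j}(U;\omega)$ and $H_j^{BM}(Y\cap U)=H_Y^{-j}(U;\omega)$. These groups vanish for $j<0$ and for $j>\dim U$. The exact sequence of cohomology with supports reads

$$\cdots\to H_j^{BM}(Y\cap U)\to H_j^{BM}(U)\to H_j^{BM}(U\setminus Y)\xrightarrow{\ \partial\ }H_{j-1}^{BM}(Y\cap U)\to\cdots. \tag{3}$$

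**(F2)** (Verdier duality) For a bounded complex $\mathcal S$ of sheaves on $U$, the space $\operatorname{Hom}(\mathcal S,\omega|_U[l])$ of morphisms in the derived category is naturally the dual of $H_c^{-l}(U;\mathcal S)$.

**(F3)** We have $H_c^{-j}(U;\omega)=H_j(U)$, and $H_j^{BM}(U)$ is the homology of locally finite singular chains. Thus, a Borel–Moore class on $U$ induces an element of $H_j(X|K)$ for every compact $K\subset U$. Conversely, an element of $H_j(X|K)$ induces a class on every open set contained in $K$. These operations are compatible with restrictions, and the germs $\tau_x$ of classes at $x$ form the space $H_*(X|x)$.

**(F4)** If $\dim X\le k$, then $U\mapsto H_k^{BM}(U)$ is a sheaf. In particular, $\tau\in H_k^{BM}(U)$ vanishes off its *support* $\operatorname{supp}\tau:=\{x\in U:\tau_x\ne0\}$, which is closed in $U$.

## 3 Local Structure of the Zero Set

The gradient inequality enters through the following continuous version of the error bound.

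**Lemma 3.1** *Let $C\subset Z$ be nonempty and compact, and assume that (1) holds on a neighborhood of $C$. Then, there are an open set $N$ with $C\subset N\subset\Omega$, a constant $L>0$, and a continuous map $\eta:[0,1]\times N\to\Omega$ such that $\eta_0=\mathrm{id}$, $\eta_1(N)\subset Z$, and*

$$f(\eta_t(x))\le f(x),\qquad \|\eta_t(x)-x\|\le L f(x)^{1/p}. \tag{4}$$

*Proof* Set $g:=f^{1/p}$. There are $\rho,\sigma>0$ such that $O:=\{x:d(x,C)<2\rho\}$ is contained in $\Omega$ and $\|\nabla g\|\ge\sigma$ on $O\setminus Z$. A partition of unity gives a locally Lipschitz vector field $\xi$ on $O\setminus Z$ with $\|\xi\|\le1$ and $\langle\nabla g,\xi\rangle\le-\sigma/2$. Let

$$L:=2/\sigma,\qquad N:=\{x\in O: d(x,C)<\rho,\ Lg(x)<\rho\}.$$

For $x\in N\setminus Z$, let $y_x:[0,T_x[\,\to O\setminus Z$ be the maximal integral curve starting at $x$. Since $g(y_x(t))\le g(x)-t/L$, we have $T_x\le Lg(x)<\rho$. The curve is $1$-Lipschitz, so it has a limit in $O$ at time $T_x$, and this limit lies in $Z$ by maximality. Extend $y_x$ as a constant after $T_x$, and let $y_x\equiv x$ for $x\in N\cap Z$. Then

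$$\|y_x(t')-y_x(t)\|\le Lg(y_x(t))\quad\text{for }t'\ge t\ge0.$$

This estimate shows that $x\mapsto y_x$ is continuous, for the uniform norm, at the points of $N\cap Z$. If $x\notin Z$ and $\varepsilon>0$, choose $t<T_x$ with $g(y_x(t))<\varepsilon$. For $x'$ near $x$, the curves $y_x$ and $y_{x'}$ are $\varepsilon$-close on $[0,t]$, and $g(y_{x'}(t))<\varepsilon$. They are therefore $(1+2L)\varepsilon$-close at all times. It remains to set $\eta_t(x):=y_x(\rho t)$. □

By (4), each $\eta_t$ fixes the points of $N\cap Z$. The homotopies $(t,x)\mapsto\eta_1((1-t)x+tz)$ thus show that *$Z$ is locally contractible under (A)*. It is also locally compact, so that (F1)–(F4) apply to it.

We next construct the sets with which $Z$ will be compared.

**Lemma 3.2** *Let $P:\mathbb R^n\to\mathbb R^m$ be polynomial with $P(0)=0$, and let $p\ge1$ be rational. There are $\varepsilon_0>0$ and a continuous semialgebraic function $q\ge0$, with $q(x)=\|P(x)\|+o(\|x\|^p)$, such that the sets*

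$$A_\varepsilon:=\{x:q(x)\le\varepsilon\|x\|^p\}$$

*have the following property. For $0<\varepsilon\le\varepsilon'\le\varepsilon_0$, the space $H_*(A_\varepsilon|0)$ has finite odd dimension, and inclusion induces an isomorphism $H_*(A_\varepsilon|0)\to H_*(A_{\varepsilon'}|0)$.*

*Proof* Fix an integer $\nu\ge p$. For $v\in\mathbb R^n$, set

$$Q(x):=\|P(x)\|^2+\|x\|^{2\nu}\langle v,x\rangle,\qquad q:=\max\{Q,0\}^{1/2}.$$

Then $q=\|P\|+O(\|x\|^{p+1/2})$. Let $\Gamma$ be the algebraic set of points $x$ at which $x$ and $\nabla Q(x)$ are linearly dependent. Thus, $\Gamma\cap S_r$ is the critical set of $Q|_{S_r}$.

Let $s_v(x)$ be the projection of $\nabla Q(x)$ on $x^\perp$. This is a section of a vector bundle of rank $n-1$ over $\mathbb R^n\setminus\{0\}$, and its derivative with respect to $v$ is onto $x^\perp$. By the parametric transversality theorem, we can fix $v$ so that $s_v$ is transverse to the zero section. Then $\Gamma\setminus\{0\}$ is a smooth curve with tangent line $\ker Ds_v(x)$ at $x$. Consequently, a critical point of $Q|_{S_r}$ is nondegenerate if $\Gamma$ is transverse to $S_r$ at that point.

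Near $0$, a real algebraic curve is the union of $\{0\}$ and of finitely many branches meeting only at $0$, each being the image of an injective analytic map $\gamma:\,]-\delta,\delta[\,\to\mathbb R^n$ with $\gamma(0)=0$ [13, Lemma 3.3]. The derivative of $\|\gamma(t)\|^2$ does not vanish for small $t\ne0$. Hence, for small $r$, the function $Q|_{S_r}$ is a Morse function, and each branch of $\Gamma$ carries exactly two of its critical points.

By analyticity, the *two-sided* limit

$$\lambda_\gamma:=\lim_{t\to0}\frac{|Q(\gamma(t))|}{\|\gamma(t)\|^{2p}}\in[0,+\infty]$$

exists. If $\lambda_\gamma>0$, then $Q(\gamma(t))>0$ for small $t\ne0$, because $Q(x)\ge-\|v\|\,\|x\|^{2\nu+1}$. Choose $\varepsilon_0>0$ with $\varepsilon_0^2$ smaller than every positive $\lambda_\gamma$.

Let $0<\varepsilon\le\varepsilon'\le\varepsilon_0$, and let $r$ be small. The two critical points on a branch both satisfy $Q<\varepsilon^2r^{2p}$ if $\lambda_\gamma=0$, and both satisfy $Q>\varepsilon_0^2r^{2p}$ otherwise. By Morse theory, $A_\varepsilon\cap S_r$ has the homotopy type of a finite complex with an even number of cells, and it is a deformation retract of $A_{\varepsilon'}\cap S_r$.

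Finally, for small $r$, a norm-preserving homeomorphism identifies $A_\varepsilon\cap B_r[0]$ with the cone over $A_\varepsilon\cap S_r$ [10, Theorem 9.3.6], and likewise for $\varepsilon'$. This gives isomorphisms

$$H_j(A_\varepsilon|0)\cong\widetilde H_{j-1}(A_\varepsilon\cap S_r)$$

that commute with inclusions, with the convention $\widetilde H_{-1}(\emptyset)=\mathbb F$. The local Euler characteristic is $1-\chi(A_\varepsilon\cap S_r)$, which is odd, and both assertions follow. □

**Proposition 3.1** *Assume (A). Then $X:=Z$ has the following two properties at each of its points $z$.*

**(P)** *The space $H_*(X|z)$ has finite odd dimension.*

**(U)** *There is $r(z)>0$ such that, for $0<r\le r(z)$, every class $\tau\in H_*^{BM}(X\cap B_{3r}(z))$ with $\tau_z=0$ restricts to zero on $X\cap B_r(z)$.*

*Proof* We may assume that $z=0$ and that $p$ is rational. Take $P$ from (2), then $q$ and $\varepsilon_0$ from Lemma 3.2, and $N,L,\eta$ from Lemma 3.1 with $C=\{0\}$. Choose $\varepsilon>0$ such that

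$$L(2\varepsilon)^{1/p}\le\tfrac12,\qquad \varepsilon':=2^{p+2}\varepsilon\le\varepsilon_0.$$

Choose $R>0$ so small that $B_{2R}(0)\subset N$, that $|q(x)-f(x)|\le\varepsilon\|x\|^p$ on this ball, and that $A_\varepsilon$ has its conic structure in this ball. Set

$$A:=A_\varepsilon\cap B_R(0),\qquad A':=A_{\varepsilon'}\cap B_{2R}(0).$$

Then $Z\cap B_R(0)\subset A$ and $Z\cap B_{2R}(0)\subset A'$. For $x\in A$ we have $f(x)\le2\varepsilon\|x\|^p$, so that (4) yields

$$\tfrac12\|x\|\le\|\eta_t(x)\|\le\tfrac32\|x\| \tag{5}$$

and

$$q(\eta_t(x))\le2\varepsilon\|x\|^p+\varepsilon\|\eta_t(x)\|^p\le\varepsilon'\|\eta_t(x)\|^p.$$

Thus, $\eta$ is a homotopy of maps $(A,A\setminus\{0\})\to(A',A'\setminus\{0\})$. Using excision, consider

$$H_*(Z|0)\longrightarrow H_*(A|0)\xrightarrow{(\eta_1)_*}H_*(Z|0)\longrightarrow H_*(A'|0),$$

where the outer arrows come from inclusions. The first two arrows compose to the identity. The last two compose to the isomorphism of Lemma 3.2. Hence $(\eta_1)_*$ is bijective, which proves (P).

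Now let $3r<R$. By (5), $\eta_1$ maps $A\setminus B_{2r}[0]$ into $Z\setminus B_r[0]$. The restriction map therefore factors as

$$H_*(Z|B_{2r}[0])\longrightarrow H_*(A|B_{2r}[0])\xrightarrow{(\eta_1)_*}H_*(Z|B_r[0]).$$

By the conic structure, the middle space maps isomorphically onto $H_*(A|0)$. A class with zero germ at $0$ is thus sent to zero by the first arrow, and (U) follows from (F3). □

**Proposition 3.2** *Assume (A) and $Z\ne\emptyset$. For every $z\in Z$, the sets $(Z-z)/r$ converge in the sense of Kuratowski, as $r\downarrow0$, to a closed semialgebraic cone $T_z$. Moreover:*

(a) *every neighborhood of $z$ in $Z$ contains an open set $U$ with $H_d^{BM}(U)\neq0$, where $d:=\dim T_z$;*

(b) *$\dim Z=\dim_HZ=\max_{z\in Z}\dim T_z$.*

*Proof* Let $z=0$, and let $p,P,L,\eta$ be as in the preceding proof. For $u\in\mathbb R^n$ and $r>0$, set

$$\kappa(u,r):=\min\{\|v-u\|+r^{-p}\|P(rv)\|:\ \|v-u\|\le1\},$$

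and let $s(u,r)$ be a semialgebraic selection of minimizers. Being semialgebraic, $\kappa(u,\cdot)$ has a limit in $[0,+\infty]$ as $r\downarrow0$. Let $T$ be the semialgebraic set of points $u$ for which this limit is zero.

If $z_i/r_i\to u$ with $z_i\in Z$ and $r_i\downarrow0$, then $\kappa(u,r_i)\to0$ by (2), so that $u\in T$. Conversely, for small $r$, the point

$$\theta_r(u):=r^{-1}\eta_1(r\,s(u,r))\in Z/r$$

satisfies

$$\|\theta_r(u)-u\|\le\kappa(u,r)+L\big(\kappa(u,r)+o(1)\big)^{1/p},$$

where $o(1)$ is uniform for bounded $u$. Hence $Z/r$ converges to $T$, which is therefore a closed cone. The $1$-Lipschitz functions $d(\cdot,Z/r)$ tend to zero uniformly on compact subsets of $T$. By (2), so do the functions $\kappa(\cdot,r)$. Thus, $\theta_r\to\mathrm{id}$ uniformly on these subsets.

(a) The set $\Sigma$ of discontinuity points of the restriction of $s$ to $T\times\,]0,1[$ is semialgebraic, of dimension at most $d$. Its closure therefore meets $T\times\{0\}$ in a set of dimension less than $d$. Choose $u_0\in T$ such that $(u_0,0)\notin\overline\Sigma$ and such that $T$ is a $d$-dimensional $C^1$ submanifold near $u_0$. On a small neighborhood of $u_0$, the restriction of $\theta_r$ to $T$ is continuous for all small $r$. We identify such a neighborhood with $\mathbb R^d\times\mathbb R^{n-d}$, with coordinates $(x',x'')$, in such a way that $T=\{x''=0\}$.

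Let $D$ be the closed unit ball of $\mathbb R^d\times\{0\}$. Take $r$ so small that, in these coordinates, $\theta_r$ moves the points of $D$ by less than $1/4$, and $Z/r$ does not meet $\{\|x'\|\le2,\ \|x''\|=1\}$. Set

$$V:=(Z/r)\cap\{\|x'\|<2,\ \|x''\|<1\},$$

$$K:=V\cap\{\|x'\|\le\tfrac12\},\qquad K_0:=V\cap\{x'=0\}.$$

The sets $K$ and $K_0$ are compact. The map $\theta_r:(D,\partial D)\to(V,V\setminus K)$ defines an element of $H_d(V|K)$, hence a Borel–Moore class $\tau$ on $V\cap\{\|x'\|<1/2\}$. The projection $x\mapsto x'$ sends the induced element of $H_d(V|K_0)$ to the generator of $H_d(\mathbb R^d|0)$. Thus $\tau\ne0$, and (a) follows by rescaling.

(b) Let $k:=\max_z\dim T_z$ and $t>k$. A bounded semialgebraic set of dimension at most $k$ is covered by $O(\delta^{-k})$ balls of diameter $\delta$ [14, Chap. 5]. For each $z$, choose $\delta=2^{-j}$, with $j\ge1$, so that $T_z\cap B_1[0]$ is covered by at most $\delta^{-t}/2$ open balls of diameter $\delta$. By the convergence just proved, there is an integer $i\ge1$ such that, for $r\le1/i$, the set $Z\cap B_r[z]$ is covered by at most $\delta^{-t}/2$ sets of diameter at most $\delta r$.

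Let $Z_{i,j}$ be the set of points for which the pair $(i,j)$ has been chosen. Every subset of $Z_{i,j}$ of diameter at most $r\le1/i$ is a union of at most $\delta^{-t}/2$ subsets of diameter at most $\delta r$. By iteration, $Z_{i,j}$ has zero $t$-dimensional Hausdorff measure. Hence $\dim Z\le\dim_HZ\le k$. The inequality $\dim Z\ge k$ follows from (a) and (F1). □

*Remark 3.1* Retracting a neighborhood onto the zero set along descent curves is the original use of the gradient inequality [2]; see also Kurdyka [15]. The change of function in Lemma 3.1 is the one underlying [1, Sect. 5]. Pairing the half-branches of an algebraic curve is a classical source of parity statements, and the covering argument in Proposition 3.2(b) is standard in geometric measure theory. Note that the zero set of the Taylor polynomial itself cannot serve as a model for $Z$. For instance, the polynomial $(y-x^2-x^3)^2$ vanishes on a curve, while its Taylor polynomial of degree five at the origin, which equals $(y-x^2-x^3)^2-x^6$, vanishes on two curves. This is why we use the sets $A_\varepsilon$.

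## 4 Existence of a Fundamental Class

Until the end of the proof of Theorem 4.1, $X$ is a locally compact, locally contractible subset of $\mathbb R^n$ that satisfies (P) and (U) at each point, and $k\ge\dim X$ is an integer. These assumptions pass to open subsets of $X$. We write $X_r(x):=X\cap B_r(x)$.

We first show that local homology is constant on some portion of every closed set.

**Lemma 4.1** *Let $Y\subset X$ be nonempty and closed. There are an open set $V\subset X$ meeting $Y$ and a finite dimensional graded subspace $E\subset H_*^{BM}(V)$ such that $e\mapsto e_x$ is an isomorphism from $E$ onto $H_*(X|x)$ for every $x\in Y\cap V$.*

*Proof* By (P), we may decrease $r(x)$ so that every germ at $x$ is represented by a class on $X_{4r(x)}(x)$. Since $Y$ is a Baire space, there is $r>0$ such that $G:=\{x\in Y:r(x)\ge r\}$ is dense in some nonempty open subset of $Y$. Choose $x_0\in G$ in that subset, and an open neighborhood $V\subset X_r(x_0)$ of $x_0$ such that $G\cap V$ is dense in $Y\cap V$. Let $E$ be a graded subspace of $H_*^{BM}(X_{4r}(x_0))$ that maps isomorphically onto $H_*(X|x_0)$. Fix $x\in Y\cap V$.

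If $e\in E$ and $e_x=0$, then $e$ vanishes near $x$, so that $e_y=0$ for some $y\in G\cap V$. Since $X_{3r}(y)\subset X_{4r}(x_0)$, property (U) shows that $e$ vanishes on $X_r(y)$. This set contains $x_0$, whence $e=0$.

Next, represent a given germ at $x$ by a class $\tau$ on $X_{4s}(x)$, with $0<s\le r$. Choose $y\in G\cap V$ with $\|y-x\|<s$, and a class $\tau'$ on $X_{4r}(y)$ with $\tau'_y=\tau_y$. Property (U) at $y$, with radius $s$, gives $\tau'_x=\tau_x$. Choose $e\in E$ with $e_{x_0}=\tau'_{x_0}$. Since $X_{3r}(x_0)\subset X_{4r}(y)$, property (U) at $x_0$ gives $e_x=\tau'_x$.

The lemma follows by restricting $E$ to $V$. □

Along such a portion, a form of Alexander duality holds, in which a basis of $E$ plays the role of the orientation class.

**Lemma 4.2** *Let $Y,V,E$ be as in Lemma 4.1, and let $e_1,\dots,e_h$ be a basis of $E$, with $e_i$ of degree $j_i$. For every open $U\subset V$ and every integer $l$, there is an isomorphism*

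$$H_Y^l(U;\mathbb F)\ \cong\ \bigoplus_{i=1}^hH_{j_i-l}^{BM}(Y\cap U), \tag{6}$$

*compatible with restrictions. For $l=1$, it sends the coboundary of a locally constant function $\varphi:U\setminus Y\to\mathbb F$ to $(\partial(\varphi e_i))_i$.*

*Proof* By (F2) and (F3), $H^l(U;R\mathcal Hom(\omega,\omega))$ is naturally the dual of $H_l(U)$. Since $X$ is locally contractible, the cohomology sheaves of $R\mathcal Hom(\omega,\omega)$ vanish in degrees $l\neq0$. If $U$ is nonempty and connected, then $\operatorname{Hom}(\omega|_U,\omega|_U)$ is one dimensional, hence spanned by the identity. Therefore, the morphism

$$\mathbb F_X\to R\mathcal Hom(\omega,\omega),\qquad 1\mapsto\mathrm{id}, \tag{7}$$

is an isomorphism in the derived category.

We now work over $V$. The classes $e_i$ define a morphism $\bigoplus_i\mathbb F_V[j_i]\to\omega$, which is an isomorphism on the cohomology stalks at all points of $Y\cap V$. It thus becomes an isomorphism after tensoring with $\mathbb F_Y$, the constant sheaf on $Y\cap V$ extended by zero. Apply $R\mathcal Hom(\cdot,\omega)$, and use (7) together with the adjunction formula

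$$R\mathcal Hom(\mathbb F_Y\otimes\mathcal S,\omega)=R\Gamma_YR\mathcal Hom(\mathcal S,\omega).$$

We find that the morphism

$$(e_1,\dots,e_h):\mathbb F_V\to\bigoplus_i\omega[-j_i]$$

becomes an isomorphism under $R\Gamma_Y$. Taking cohomology over $U$ gives (6), by (F1). The last assertion is the naturality, with respect to this morphism, of the exact sequence of cohomology with supports. □

We say that $\mu\in H_k^{BM}(U)$ is *full* if $\operatorname{supp}\tau\subset\operatorname{supp}\mu$ for every open $U'\subset U$ and every $\tau\in H_k^{BM}(U')$. This is a local property of $\mu$.

**Theorem 4.1** *Let $X\subset\mathbb R^n$ be locally compact and locally contractible, with $\dim X\le k$. If (P) and (U) hold at every point, then $H_k^{BM}(X)$ contains exactly one full class.*

*Proof* We denote by $E_k$ the part of degree $k$ of a space $E$ given by Lemma 4.1.

*Step 1: an open set carries at most one full class.* Suppose that $\mu$ and $\mu'$ are full on the same open set, and that $\tau:=\mu+\mu'\ne0$. Apply Lemma 4.1, within that open set, to $Y:=\operatorname{supp}\tau$. Let $U\subset V$ be a connected open neighborhood of a point $x\in Y\cap V$. The class $\tau|_U$ is nonzero and vanishes off $Y$, so that $H_k^{BM}(Y\cap U)\ne0$ by (3). Since $\dim H_Y^0(U;\mathbb F)\le1$, formula (6) gives

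$$\dim H_k(X|x)=\dim E_k\le1.$$

But $\mu_x$, $\mu'_x$ and their sum are all nonzero, which is impossible over $\mathbb F$.

By (F4), local full classes can therefore be glued. We obtain a largest open set carrying a full class $\mu$. From now on, $Y$ denotes its complement, and we suppose that $Y\ne\emptyset$.

*Step 2: $Y$ has empty interior in $X$.* Otherwise, apply Lemma 4.1 with the interior of $Y$ in the role of both the space and the closed set. If $U\subset V$ is nonempty, open and connected, then (6) gives

$$\dim E_k\cdot\dim H_k^{BM}(U)\le1.$$

As $E_k$ injects into $H_k^{BM}(U)$, we get $\dim E_k\le1$. If $E_k=0$, the zero class is full on $V$. If not, the generator of $E_k$ has support $V$, and it is full. Both cases contradict $V\subset Y$.

*Step 3: the obstruction to extending $\mu$.* Apply Lemmas 4.1 and 4.2 to $Y$, and fix $x\in Y\cap V$. By (P), $h$ is odd, and by (F1), $j_i\le k$ for all $i$. Step 2 shows that $H_Y^l(U;\mathbb F)=0$ for $l\le0$. Hence (6) gives

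$$H_j^{BM}(Y\cap U)=0\quad\text{for all }j\ge\min_ij_i\text{ and all open }U\subset V. \tag{8}$$

In particular, the restriction $H_k^{BM}(U)\to H_k^{BM}(U\setminus Y)$ is injective for all these $U$.

It follows that any extension $\tilde\mu$ of $\mu|_{U\setminus Y}$ to $U$ is full. Indeed, if $\tilde\mu$ vanishes on an open set $U'$, then every class of degree $k$ on an open subset of $U'$ vanishes off $Y$, hence vanishes. Since $x\in Y$, there is no such extension to a neighborhood of $x$. By (3), the class

$$\partial(\mu|_{V\setminus Y})\in H_{k-1}^{BM}(Y\cap V)$$

has a nonzero germ $\beta$ at $x$. In view of (8), all the $j_i$ are equal to $k$.

Take direct limits over the open neighborhoods $U$ of $x$, and set

$$\mathcal R:=\varinjlim H^0(U\setminus Y;\mathbb F),\quad M:=\varinjlim H_k^{BM}(U\setminus Y),\quad W:=\varinjlim H_{k-1}^{BM}(Y\cap U).$$

The ring $\mathcal R$ is Boolean, that is, $\varphi^2=\varphi$ for all $\varphi\in\mathcal R$, and $M$ is an $\mathcal R$-module. Since $H_{k-1}(X|x)=0$, sequence (3) yields the exact sequence

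$$0\to E\to M\xrightarrow{\ \partial\ }W\to0.$$

Since $\varinjlim H^1(U;\mathbb F)=0$, the coboundary identifies $\mathcal R/\{0,1\}$ with $\varinjlim H_Y^1(U;\mathbb F)$. By Lemma 4.2, the linear map

$$\Phi:\mathcal R\to W^h,\qquad\Phi(\varphi):=(\partial(\varphi e_1),\dots,\partial(\varphi e_h)),$$

is therefore onto, with kernel $\{0,1\}$. We regard $\mu$ as an element of $M$, with $\partial\mu=\beta\ne0$. As $\mu$ is full,

$$\varphi\in\mathcal R,\quad\varphi\mu=0\quad\Longrightarrow\quad\varphi M=0. \tag{9}$$

*Step 4: the case $h=1$.* Choose $\varphi$ with $\partial(\varphi e_1)=\beta$. Then $\mu-\varphi e_1\in E=\{0,e_1\}$, so that $\mu=\psi e_1$ for some $\psi\in\mathcal R$. Thus $(1-\psi)\mu=0$, and (9) gives $(1-\psi)e_1=0$. Hence $\mu=e_1$ and $\beta=0$, a contradiction.

*Step 5: the case $h\ge3$.* We first show that $M$ is finite dimensional. Let

$$M_1:=\{\varphi e_1:\varphi e_2=0\},\qquad M_2:=\{\varphi e_2:\varphi e_1=0\}.$$

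Since $\Phi$ is onto, $\varphi\mapsto\partial(\varphi e_1)$ maps the space $\{\varphi:\varphi e_2\in E\}$ onto $W$. In that space, $\{\varphi:\varphi e_2=0\}$ has finite codimension. Thus $\partial M_1$ has finite codimension in $W$, and $M_1$ has finite codimension in $M$. The same is true of $M_2$. On the other hand, if $\varphi e_1=\psi e_2$ and $\varphi e_2=0$, then

$$\varphi e_1=\varphi^2e_1=\psi\varphi e_2=0.$$

So $M_1\cap M_2=0$, and $M$ is finite dimensional.

Let $w:=\dim W\ge1$. Then $\dim M=h+w$ and $\dim\mathcal R=1+hw$. Being a finite Boolean ring, $\mathcal R$ has a basis $\pi_0,\dots,\pi_{hw}$ of pairwise orthogonal idempotents with sum $1$, and

$$M=\bigoplus_{i=0}^{hw}\pi_iM.$$

No $\pi_i$ belongs to $\ker\Phi=\{0,1\}$, so that $\partial$ is nonzero on every summand. In particular $h+w\ge1+hw$, that is, $(h-1)(w-1)\le0$. Hence $w=1$. There are thus $h+1$ summands, each of them is one dimensional, and $\partial$ maps each of them onto $W=\{0,\beta\}$.

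By (9), every $\pi_i\mu$ is nonzero, so that $\partial(\pi_i\mu)=\beta$. Since $h$ is odd,

$$\beta=\partial\mu=\sum_{i=0}^h\partial(\pi_i\mu)=(h+1)\beta=0.$$

This contradiction proves that $Y=\emptyset$. □

We can now state our main result.

**Theorem 4.2** (Structure of the zero set) *Let $\Omega\subset\mathbb R^n$ be open, and let $F:\Omega\to\mathbb R^m$ be a $C^1$ map satisfying (A), with $Z:=F^{-1}(0)\ne\emptyset$. Then:*

(a) *$Z$ is locally contractible, and $\dim_HZ$ equals the integer $k:=\dim Z$;*

(b) *at every point of $Z$, the local homology is finite dimensional and the local Euler characteristic is odd;*

(c) *there is a unique class $[Z]\in H_k^{BM}(Z)$ whose support is the set $Z^{(k)}$ of points all of whose neighborhoods in $Z$ have dimension $k$, and this class is nonzero.*

*In particular, if $Z$ is compact, then $H_k(Z)\ne0$.*

*Proof* Assertions (a) and (b) were proved in Sect. 3. By Proposition 3.1 and Theorem 4.1, there is a unique full class $[Z]\in H_k^{BM}(Z)$. By (F1), the support of any class of degree $k$ on an open subset of $Z$ lies in $Z^{(k)}$.

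Conversely, let $z\in Z^{(k)}$. Applying Proposition 3.2 to the restrictions of $F$ to neighborhoods of $z$, we find nonzero classes of degree $k$ on open sets arbitrarily close to $z$. Since $[Z]$ is full and its support is closed, $z\in\operatorname{supp}[Z]$. The same proposition, applied to $F$ itself, shows that $[Z]\neq0$. Any class with support $Z^{(k)}$ is full, which gives uniqueness. Finally, Borel–Moore and singular homology agree when $Z$ is compact, by (F3). □

*Remark 4.1* For analytic $F$, assertions (b) and (c) are the theorems of Sullivan [8] and of Borel and Haefliger [7]. For a polyhedron, (b) implies (c) at once: every $(k-1)$-simplex lies in an even number of $k$-simplices, so that the sum of the latter is a cycle. Step 5 recovers this picture without simplices, the idempotents $\pi_i$ corresponding to the sheets that meet along $Y$. The use of Baire's theorem and of locally constant homology sheaves comes from the theory of homology manifolds; see Bredon [11, Sect. V.16] and Dydak and Walsh [16].

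## 5 Dimension and Uniqueness for Sets of Minimizers

In this section, $f:\mathbb R^n\to[0,+\infty[$ is of class $C^1$ and has minimum value $0$. We take $F:=f$, so that $Z=\operatorname{argmin}f$. Given $0<b\le+\infty$, we consider the condition

$$\inf_{[c_1\le f\le c_2]}\|\nabla f\|>0\quad\text{whenever }0<c_1<c_2<b. \tag{10}$$

It holds if $f$ is asymptotically well behaved in $[0<f<b]$ in the sense of [1, Remark 4.1], and in particular if (1) holds on that slice. It also holds if $f$ is coercive and has no critical value in $]0,b[$.

**Theorem 5.1** (Dimension of the set of minimizers) *Assume (10). Let $C$ be a bounded connected component of $\operatorname{argmin}f$, and assume that each point of $C$ has a neighborhood on which, for some $p$, the function $f$ is $p$-smooth and (1) holds. Let $W$ be the connected component of $[f<b]$ containing $C$. Then $W\cap\operatorname{argmin}f=C$, and*

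$$\dim_HC=\max\{j:H_j(W)\ne0\}.$$

*If $b=+\infty$, then $f$ has exactly one minimizer.*

*Proof* Assumption (A) holds on an open neighborhood $\Omega$ of $C$. Thus $Z$ is locally connected near $C$, and the compact set $C$ is open in $Z$. We shrink $\Omega$ so that $Z\cap\Omega=C$. By compactness, (1) holds near $C$ with a single order $p$. Take $N$ and $\eta$ from Lemma 3.1.

Choose a compact neighborhood $N_0\subset N$ of $C$, and $\delta\in\,]0,b[$ such that $f>\delta$ on the boundary of $N_0$. The set $G:=N_0\cap[f<\delta]$ is open and closed in $[f<\delta]$. By (4), the paths of $\eta$ starting in $G$ stay in $G$. Hence $C$ is a deformation retract of $G$, and $G$ is a connected component of $[f<\delta]$.

Let $c\in\,]\delta,b[$. By (10) and a partition of unity, there is a bounded, locally Lipschitz vector field $\xi$ on $\mathbb R^n$ such that $\langle\nabla f,\xi\rangle$ is nonpositive everywhere and is bounded above by a negative constant on $[\delta/2\le f\le c]$. Its forward flow preserves all sublevel sets, and carries $[f\le c]$ into $[f<\delta]$ in bounded time. Every singular chain in $[f<b]$ lies in some $[f\le c]$, so that

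$$H_*([f<b],[f<\delta])=0.$$

In particular, inclusion induces a bijection between the components of these two open sets. It follows that $G=W\cap[f<\delta]$, that $W\cap Z=C$, and that

$$H_*(C)\cong H_*(G)\cong H_*(W).$$

The formula now follows from Theorem 4.2 and (F1).

If $b=+\infty$, then $W=\mathbb R^n$. Hence $Z=C$ is connected and has dimension zero, so it is a point. □

This leads to a smooth counterpart of the equivalence discussed in [1, Remark 5.1], with no loss in the exponent.

**Theorem 5.2** (Characterization of the gradient inequality) *Let $p>1$. Assume that $f$ is $p$-smooth, that $\operatorname{argmin}f$ is bounded, and that (10) holds with $b=+\infty$. The following are equivalent:*

(a) *The gradient inequality of order $p$ holds on a neighborhood of $\operatorname{argmin}f$.*

(b) *The function $f$ has a unique minimizer $\bar x$, and there are $\sigma,\rho>0$ such that*

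$$f(x)\ge\sigma\|x-\bar x\|^p\quad\text{for every }x\in B_\rho(\bar x).$$

*Proof* (a) ⇒ (b): Uniqueness is given by Theorem 5.1, and the error bound by (4).

(b) ⇒ (a): Let $\bar x=0$, and let $P$ be as in (2). Since $P$ is analytic and $P(0)=0$, the inequality of Bochnak and Łojasiewicz [17] provides $c>0$ such that $\|x\|\,\|\nabla P(x)\|\ge c|P(x)|$ near $0$. By (2) and (b), for small $x$,

$$\|x\|\,\|\nabla f(x)\|\ge cf(x)-o(\|x\|^p)\ge\tfrac c2f(x).$$

As $\|x\|\le(f(x)/\sigma)^{1/p}$, inequality (1) follows. □

*Remark 5.1* The implication (b) ⇒ (a) is a familiar argument on jets; the new part of Theorem 5.2 is uniqueness. Theorem 5.1 can also be read as an existence result. If $f$ is coercive, satisfies (A), and has more than one minimizer, then it has a critical point which is not a global minimizer. When the set of minimizers is disconnected, this is the mountain pass theorem. When it is connected, the critical point is forced by the fundamental class.

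## 6 Examples and Comparison with the Literature

*Example 6.1* The smoothness assumption is sharp for every $p>1$. The function

$$f(x):=\max\{\|x\|-1,0\}^p$$

is convex and coercive, and $\|\nabla f\|=pf^{1-1/p}$ on $\mathbb R^n$. It is locally of class $C^{\ell,\alpha}$, where $\ell+\alpha=p$ and $0<\alpha\le1$. Its set of minimizers is the closed unit ball, whose local homology vanishes at boundary points. The conclusions of Theorem 4.2(b), (c) and of Theorem 5.1 all fail.

*Example 6.2* The gradient inequality cannot be replaced in Theorem 4.2 by a Hölderian error bound, even if a Kurdyka–Łojasiewicz inequality is added. Let $a(x):=e^{-1/x}$ for $x>0$ and $a(x):=0$ for $x\le0$, and set

$$F(x,y):=y^2-a(x)^2.$$

This function is of class $C^\infty$, and

$$|F(x,y)|=|y-a(x)|\,|y+a(x)|\ge d((x,y),Z)^2.$$

It is definable in the real exponential field, which is o-minimal, so it satisfies a Kurdyka–Łojasiewicz inequality near each zero [15]. However, $Z$ consists of three arcs issuing from the origin, where the local Euler characteristic is $-2$. By Theorem 4.2, no map satisfying (A), in any number of variables, has a zero set homeomorphic to $Z$. The gap between the two inequalities of [1, Remark 5.1] can thus be due to the topology of the zero set alone.

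*Example 6.3* Theorem 4.2 cannot be reduced to the analytic case by a homeomorphism. Let $a:\mathbb R\to[0,+\infty[$ be of class $C^\infty$ and vanish exactly on a Cantor set. With $w:=x+iy$, define

$$F(x,y,t):=y\,(3x^2-y^2-a(t))=\operatorname{Im}(w^3-a(t)w).$$

The gradient of $F$ with respect to $(x,y)$ has norm $D:=|3w^2-a(t)|$. Both roots of $3w^2-a(t)$ are real, so that $D\ge3y^2$. Therefore

$$|F|=|y|\,\big|\operatorname{Re}(3w^2-a(t))+2y^2\big|\le(D/3)^{1/2}\cdot\tfrac53D\le\|\nabla F\|^{3/2},$$

and (A) holds with $p=3$.

Let $S:=\{y=0,\ 3x^2=a(t)\}$. Outside $S$ we have $D\ne0$, so that $Z\setminus S$ is a smooth surface. At the points of $S$ with $a(t)>0$, which are dense in $S$, the set $Z$ is the union of two transverse surfaces. Hence $S$ is exactly the set of points at which $Z$ is not locally Euclidean. If $Z$ were triangulable, $S$ would be a subcomplex. But over each bounded gap of the Cantor set, $S$ contains a loop that is not contractible in $S$, and these loops accumulate at points of $S$ with diameters tending to zero. So $S$ is not locally contractible, and $Z$ is not triangulable. By [18], it is not homeomorphic to an analytic set. Note that $Z$ is also the set of minimizers of $F^2$, which satisfies (A) with $p=6$.

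For polyhedra of low dimension, parity is the only obstruction.

**Corollary 6.1** *For a nonempty compact polyhedron $K$ of dimension at most two, the following are equivalent:*

(a) *$K$ is homeomorphic to the zero set of a map satisfying (A);*

(b) *the link of every point of $K$ has even Euler characteristic;*

(c) *$K$ is homeomorphic to a real algebraic set.*

*Proof* (a) ⇒ (b) is Theorem 4.2(b). The implication (b) ⇒ (c) is the theorem of Akbulut and King [19] and of Benedetti and Dedò [20]. Finally, (c) ⇒ (a) holds because polynomial maps satisfy (A). □

*Remark 6.1* For $C^\infty$ maps satisfying a Hölderian error bound, Thom [21] proved that the smooth points are dense in the zero set; see El Khadiri [22] for recent work in this direction. Example 6.2 shows that this hypothesis gives neither (b) nor (c) of Theorem 4.2. Cibotaru and Galaz-García [23] proved that zero sets of Kurdyka–Łojasiewicz functions have mapping cylinder neighborhoods, which restricts the embedding of $Z$ but allows it to have a boundary. The results closest to ours are those of [3,5,6] for $p=2$. The scheme of the uniqueness proof in Theorem 5.1, which sets the contractibility of the solution set against its absence of boundary, is taken from [5,6]. Theorem 4.2 supplies the second ingredient when the solution set is not a manifold.

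## 7 Conclusions

In finite dimension, the gradient inequality of order $p$, together with $p$-smoothness, gives the zero set the parity property and the fundamental class of an analytic set. The order of smoothness cannot be lowered, and the inequality cannot be replaced by the error bound that it implies. For an asymptotically well-behaved function on $\mathbb R^n$ satisfying these assumptions near its minimizers, the set of minimizers is either a single point or has no bounded component. We have not determined whether the further obstructions known for real algebraic sets of dimension three and higher [19] also hold under (A).
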